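# How Many Assets Does Sharpe Ratio Inference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The economic value of a feature set can be measured by the Sharpe ratio that a portfolio rule earns at the true conditional expected returns. Existing confidence intervals for this target require forecasts that converge faster than $T^{-1/4}$, and with common features no number of assets can guarantee such forecasts. Does a large cross-section nevertheless make inference possible? We show that it does. For market-timing and smoothed long-short portfolios, we determine the minimax exponent of Sharpe-ratio estimation at every smoothness and every polynomial panel size, with unrestricted cross-sectional dependence of the features. The panel enters through an effective number of assets $n$, the number of assets divided by the largest eigenvalue of the innovation covariance. The smoothness needed for root-$T$ inference falls until $n=T^{1/4}$ and then stays constant until $n=\sqrt T$. Beyond that point, market timing needs no features at all, and the long-short requirement declines to zero. Whenever $n$ grows polynomially and the signal is smoother than the threshold, our estimators are asymptotically equivalent to the sample Sharpe ratio of an investor who knows the signal. This includes cases in which every forecasting method misses the $T^{-1/4}$ rate.

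## 1 Introduction

Asset-pricing panels contain thousands of stocks but only a few hundred months. Following Gu, Kelly and Xiu (2020), return signals are often estimated by pooling all stocks. The benefit of pooling is unclear, because state variables are shared by all stocks and firm characteristics move together. How many assets does it take to learn what a signal is worth?

Barendse and Cheng (2026), henceforth BC, measure this worth by the Sharpe ratio of a portfolio rule evaluated at the true signal. They show that pooling does not rescue conventional inference, and they construct a debiased estimator. Their intervals are valid if the out-of-sample forecast error is $o(T^{-1/4})$. For a signal with $\beta$ derivatives in $p$ features, they verify this for a pooled neural network when $s=\beta/p>1$. That condition does not weaken as assets are added.

In this paper, we find the exact trade-off between assets and smoothness. Let $\Lambda$ bound the eigenvalues of the conditional covariance of the $N$ returns, and suppose that $n=N/\Lambda$ grows like $T^\zeta$. BC keep $\Lambda$ bounded, so that $n\asymp N$. Root-$T$ inference is possible when $s$ is above the threshold $s_*$ in Table 1 and impossible when $s$ is below it.

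**Table 1. Smoothness thresholds with $n\asymp T^\zeta$ effective assets.**

| | $0\le\zeta\le\frac14$ | $\frac14\le\zeta<\frac12$ | $\zeta>\frac12$ |
|---|---|---|---|
| $s_*$, market timing | $\frac12-\zeta$ | $\frac14$ | $0$ |
| $s_*$, smoothed long-short | $\frac12-\zeta$ | $\frac14$ | $\frac1{2+4\zeta}$ |
| Needed for any $o(T^{-1/4})$ forecast | $\frac1{2+4\zeta}$ | $\frac1{2+4\zeta}$ | $\frac14$ |
| BC's neural-network condition | $1$ | $1$ | $1$ |

The third row exceeds the first two for every $\zeta>0$ in the table. The improvement therefore cannot be obtained by supplying a better learner to BC's theorem. With enough assets, the value of an arbitrarily rough signal can be estimated as precisely as if the signal were known.

The reason is that inference only needs the signal on dates that have been observed, whereas a forecast must also cover states that have not yet occurred. On an observed date, the cross-section averages the innovations away. What remains hard is a state that occurs only once, because a small signal in such a state looks exactly like a weak common shock. Our lower bounds show that this ambiguity determines the rate.

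Our analysis relates to work on limits to learning. Da, Nagel and Xiu (2024) study the gap between feasible and infeasible Sharpe ratios in a large cross-section of alphas. Chen, Kelly and Malamud (2025) give one-sided confidence bounds for a population $R^2$ that forecasts fail to reach. Kong and Valiant (2018) show in linear models that the best attainable fit can be estimated from too few observations to attain it. These papers do not give optimal rates for a nonparametric signal in a panel.

We also draw on the theory of nonlinear functionals. The threshold $1/4$ goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). Robins et al. (2008, 2009) develop higher-order corrections and lower bounds, including the threshold $1/2$ when a second nuisance function has no smoothness. Wang et al. (2008) hide a rough mean in the noise, and Aronow and Lopatto (2026) match moments of a rough design density. These results have one response per independent observation, which corresponds to $\zeta=0$. Our contribution is the dependence on $\zeta$, with no condition on the distribution of the features. Other borrowed techniques are credited where they are used.

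Section 2 presents the model, the estimators and the lower bounds, and Section 3 concludes. All proofs are in the Supplement.

For $\mathbf v\in\mathbb R^N$, we write $|\mathbf v|_q=(N^{-1}\sum_i|v_i|^q)^{1/q}$ and $|\mathbf v|_\infty=\max_i|v_i|$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\mathbf v\|_{\mathbf A}^2=\mathbf v'\mathbf A\mathbf v$. The $r$th derivative of $F$ is the multilinear form $\nabla^rF(\mathbf m)[\mathbf v_1,\dots,\mathbf v_r]$. Positive constants $c$ and $C$ do not depend on $N$, $\Lambda$, $T$ or the data-generating law. We write $A\lesssim B$ for $A\le C(\log T)^CB$.

## 2 Theory

### 2.1 The return model

At each date $t=1,\dots,T$, we observe excess returns $\mathbf R_t\in\mathbb R^N$ and lagged features $\mathbf Z_t=(Z_{1t},\dots,Z_{Nt})$, with $Z_{it}\in[0,1]^p$. The dimension $p$ and the smoothness $\beta>0$ are fixed, and $s=\beta/p$. The unit Hölder ball consists of the functions whose derivatives of order less than $\beta$ are bounded by one, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

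**Assumption 1 (Return model).** The pairs $(\mathbf Z_t,\mathbf R_t)$ are IID over dates, $|\mathbf R_t|_\infty\le1$, and
$$\mathbf R_t=\boldsymbol\mu_t+\boldsymbol\varepsilon_t,\qquad \boldsymbol\mu_t=(\mu_0(Z_{1t}),\dots,\mu_0(Z_{Nt}))',\qquad \mathbb E[\boldsymbol\varepsilon_t\mid\mathbf Z_t]=\mathbf 0,$$
with $\mu_0$ in the unit Hölder ball. The matrix $\boldsymbol\Sigma_t=\mathbb E[\boldsymbol\varepsilon_t\boldsymbol\varepsilon_t'\mid\mathbf Z_t]$ satisfies $\|\boldsymbol\Sigma_t\|\le\Lambda$, where $1\le\Lambda\le N$ and $n=N/\Lambda\asymp T^\zeta$ for a fixed $\zeta\ge0$.

The joint law of the features is unrestricted, and the innovations need not be independent across assets. A pervasive factor in the innovations gives $\zeta=0$. The covariance may depend on the features, an extension that BC discuss in their Remark 1. Our upper bounds include their constant-covariance model, and Proposition 2 gives separate lower bounds for it.

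### 2.2 Portfolios and their Sharpe ratios

We study BC's two rules. The equally weighted *market-timing* (MT) rule is $\boldsymbol\omega(\mathbf m)=\mathbf 1\mathbf 1'\mathbf m/N^2$. The *smoothed long-short* (LS) rule, for a fixed bandwidth $\tau>0$ and $N$ a multiple of ten, is
$$\boldsymbol\omega(\mathbf m)=\frac{10}N\{\boldsymbol\pi(\mathbf m)-\boldsymbol\pi(-\mathbf m)\},\qquad \pi_i(\mathbf m)=\frac1{1+e^{(c(\mathbf m)-m_i)/\tau}},$$
where $c(\mathbf m)$ solves $\sum_i\pi_i(\mathbf m)=N/10$. Let $\mathbf J$ denote the Jacobian of $\boldsymbol\omega$.

An investor who knows the signal earns $x_t=\boldsymbol\omega(\boldsymbol\mu_t)'\mathbf R_t$. The target is
$$\mathrm{SR}_0=g(\boldsymbol\theta_0),\qquad \boldsymbol\theta_0=\mathbb E(x_t,x_t^2)',\qquad g(\boldsymbol\theta)=\frac{\theta_1}{\sqrt{\theta_2-\theta_1^2}}.$$
Our benchmark is this investor's vector of sample moments, $\widetilde{\boldsymbol\theta}=T^{-1}\sum_t(x_t,x_t^2)'$.

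**Assumption 2 (Nondegeneracy).** The variances of $x_t$ and of $\nabla g(\boldsymbol\theta_0)'(x_t,x_t^2)'$ are at least $\underline v>0$.

Let $\mathcal P_T$ be the class of laws satisfying Assumptions 1 and 2. The upper bounds below hold for every $\underline v$. The lower bounds hold for every sufficiently small fixed $\underline v$.

By Lemma S1, $x_t^2\le C_0$ for a constant $C_0$. Given a moment estimator, we project it onto the compact convex set $\{\boldsymbol\theta:\theta_1^2+\underline v/2\le\theta_2\le C_0+1\}$ before applying $g$ or $\nabla g$. Since $g$ is Lipschitz on this set, error bounds for the moments carry over to the Sharpe ratio.

### 2.3 Motivating example: market timing without features

Let $\bar R_t=\mathbf 1'\mathbf R_t/N$ be the index return, and let $\widehat{\boldsymbol\theta}^{\rm FF}=T^{-1}\sum_t(\bar R_t^2,\bar R_t^4)'$. This feature-free estimator gives the Sharpe ratio $(\text{kurtosis}-1)^{-1/2}$, computed from the uncentered sample kurtosis of the index.

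**Proposition 1.** *Under Assumption 1, the MT rule satisfies*
$$\mathbb E\|\widehat{\boldsymbol\theta}^{\rm FF}-\widetilde{\boldsymbol\theta}\|\le C\{(nT)^{-1/2}+n^{-1}\}.$$

Thus the features can be discarded once $n\gg\sqrt T$. This elementary fact also shows the economic strength of a bounded-eigenvalue assumption, under which almost all variation in the index is predictable. We show below that $\sqrt T$ cannot be lowered for rough signals, even by methods that use the features.

### 2.4 The in-sample estimator

The remaining estimators use BC's debiased moments with the covariance input set to zero:
$$\boldsymbol\psi(\mathbf m,\mathbf r)=\begin{pmatrix}\boldsymbol\omega'\mathbf r+\mathbf m'\mathbf J(\mathbf r-\mathbf m)\\ (\boldsymbol\omega'\mathbf r)^2+2(\boldsymbol\omega'\mathbf m)\,\mathbf m'\mathbf J(\mathbf r-\mathbf m)\end{pmatrix},$$
where $\boldsymbol\omega$ and $\mathbf J$ are evaluated at $\mathbf m$.

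The *local basis* of a cube consists of the $D$ monomials of degree less than $\beta$, in coordinates that map the cube onto $[0,1]^p$. Partition $[0,1]^p$ into $K$ congruent cubes and extend each local basis by zero. Let $\mathbf B_t$ be the $N\times KD$ matrix of these functions evaluated at $Z_{1t},\dots,Z_{Nt}$. Run one pooled ridge regression on the full sample,
$$\widehat{\boldsymbol\gamma}=\arg\min_{\boldsymbol\gamma}\ \sum_t|\mathbf R_t-\mathbf B_t\boldsymbol\gamma|_2^2+\|\boldsymbol\gamma\|^2/n.$$
Let $\widehat{\mathbf m}_t$ be $\mathbf B_t\widehat{\boldsymbol\gamma}$ clipped coordinatewise to $[-2,2]$, and set $\widehat{\boldsymbol\theta}^{\rm IS}=T^{-1}\sum_t\boldsymbol\psi(\widehat{\mathbf m}_t,\mathbf R_t)$.

The same returns are used for fitting and for evaluation. The next result bounds the resulting look-ahead bias together with all other errors.

**Theorem 1 (In-sample debiasing).** *Under Assumption 1, both rules satisfy*
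$$\mathbb E\|\widehat{\boldsymbol\theta}^{\rm IS}-\widetilde{\boldsymbol\theta}\|\le C\left\{\frac1{\sqrt{nT}}+\frac1n+K^{-2s}+\frac{K\log(nT)}{nT}\right\}.$$
*The IID condition can be dropped. It suffices that, for some filtration, $\mathbf R_t$ is $\mathcal F_t$-measurable, $\mathbf Z_t$ is $\mathcal F_{t-1}$-measurable, and the conditional moment restrictions hold given $\mathcal F_{t-1}$.*

The features may therefore be persistent and may contain past returns. When the bound is $o(T^{-1/2})$, any central limit theorem for $\widetilde{\boldsymbol\theta}$ transfers to the estimator.

**Remark 1 (Market-wide shocks).** The LS return is unchanged when signals and returns are demeaned across assets. The proof of Theorem 1 applies to the demeaned $\mathbf R_t$ and $\mathbf B_t$, with clipping at $\pm3$. Then $\Lambda$ need only bound the covariance of the demeaned innovations, so a shock that hits all assets equally is harmless.

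### 2.5 The higher-order estimator

With fewer effective assets, the look-ahead bias is too large. We then undersmooth on separate folds, as in Newey and Robins (2018). We remove the effect of the noise in these fits by a symmetrized form of the Taylor estimator of Koltchinskii and Li (2023).

Fix $\ell\in(0,1)$, and put $L=\lceil T^\ell\rceil$ and $Q=\lceil2/\ell\rceil$. Assign the dates independently and uniformly to $k=Q+2$ folds. Each fold produces a local polynomial fit of the signal at every asset and date. The neighborhoods, constructed in Section S1, adapt to the observed features.

For date $t$, let $\mathbf X_t^0,\dots,\mathbf X_t^Q$ be the fits from the folds that do not contain $t$, in the order of their labels. For a smooth function $F$, define
$$\Psi(F;\mathbf x^0,\dots,\mathbf x^Q)=\sum_{r=0}^Q\frac1{r!\binom Qr}\sum_{\substack{A\subset\{1,\dots,Q\}\\|A|=r}}\nabla^rF(\mathbf x^0)[\mathbf x^j-\mathbf x^0:j\in A].$$
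The estimator is
$$\widehat{\boldsymbol\theta}^{\rm HO}=\frac1T\sum_t\Psi\big(\boldsymbol\psi(\cdot,\mathbf R_t);\mathbf X_t^0,\dots,\mathbf X_t^Q\big).$$

**Theorem 2 (Higher-order debiasing).** *Let $\varrho_1=(L/T)^{\min(s,1)}$ and $\varrho_2=(L/T)^{\min(s,1/2)}$. Under Assumption 1, both rules satisfy*
$$\mathbb E\|\widehat{\boldsymbol\theta}^{\rm HO}-\widetilde{\boldsymbol\theta}\|\le\frac C{\sqrt{nT}}+C(\log T)^C\left\{\varrho_2^2+\min\Big(\varrho_1,\frac{\varrho_2}n\Big)+\frac1{\sqrt{LT}}\right\}.$$

### 2.6 Minimax optimality

Our main result is that the best of the three estimators has the optimal exponent. Define $\kappa=\min(1/2,\kappa_0)$, where
$$\kappa_0=\begin{cases}s+\zeta,&\zeta\le s,\\ 2s,&s\le\zeta\le2s,\\ \zeta,&\zeta\ge2s\ \text{(MT)},\\ 2s(1+\zeta)/(2s+1),&\zeta\ge2s\ \text{(LS)}.\end{cases}$$

**Theorem 3 (The minimax exponent).** *For either rule, every $\epsilon>0$ and all sufficiently large $T$,*
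$$T^{-\kappa-\epsilon}\le\inf_{\widehat{\rm SR}}\ \sup_{P\in\mathcal P_T}\mathbb E_P|\widehat{\rm SR}-\mathrm{SR}_0|\le T^{-\kappa+\epsilon},$$
*where the infimum is over all, possibly randomized, estimators. If $\kappa<1/2$, every confidence interval with asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal P_T$ satisfies*
$$\liminf_{T\to\infty}\sup_{P\in\mathcal P_T}P(\mathrm{length}\ge T^{-\kappa-\epsilon})\ge1-2\alpha.$$

Each regime has its own source of error. A signal component of size $T^{-s}$ can vary freely from one observed state to the next. When $\zeta<s$, the main error is its unknown covariance with the portfolio's conditional variance, which is of order $1/n$. When $s<\zeta<2s$, the main error is its square, which additional assets do not reduce. When $\zeta>2s$, a component this large that is shared across the whole cross-section can no longer be mistaken for an innovation. For LS, smaller components can still be hidden within groups of assets. They offset one another in the index, which is why MT is easier.

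The lower bounds use feature-dependent covariances. The need for many assets, however, does not depend on them.

**Proposition 2 (Constant covariance).** *Restrict $\mathcal P_T$ to laws under which $\boldsymbol\Sigma_t$ is nonrandom, with smallest eigenvalue at least a small constant. The lower bounds in Theorem 3 then hold with $\kappa_0$ replaced by $\max(4s,\zeta)$ for MT, and by $\max\{4s,\,2s(2+\zeta)/(2s+1)\}$ for LS.*

In BC's constant-covariance model with $s<1/8$, the critical number of assets for MT is therefore still $\sqrt T$. For LS it lies between $T^{1/(4s)-3/2}$ and $T^{1/(4s)-1/2}$.

### 2.7 Valid confidence intervals

Let $\varphi(\mathbf m)=\boldsymbol\omega(\mathbf m)'\mathbf m$ and $\mathbf f=(\varphi,\varphi^2)'$, and take $K\asymp(nT)^{1/(2s+1)}$. For $\zeta<1/2$, use $\widehat{\boldsymbol\theta}^{\rm HO}$ with $\ell$ sufficiently small. For $\zeta>1/2$, use $\widehat{\boldsymbol\theta}^{\rm FF}$ for MT and $\widehat{\boldsymbol\theta}^{\rm IS}$ for LS. Let $\widehat v$ be the sample variance of $\nabla g(\widehat{\boldsymbol\theta})'\mathbf f(\widehat{\mathbf m}_t)$, with $\mathbf R_t$ in place of $\widehat{\mathbf m}_t$ for the feature-free estimator.

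**Corollary 1 (Thresholds for root-$T$ inference).** *Let $\zeta\neq1/2$, let $\alpha<1/2$, and let $s_*$ be as in Table 1.*

1. *If $s>s_*$, the estimator has risk $O(T^{-1/2})$ uniformly over $\mathcal P_T$.*
2. *If also $\zeta>0$, then $\widehat{\rm SR}=g(\widetilde{\boldsymbol\theta})+o_P(T^{-1/2})$, and $\widehat{\rm SR}\pm z_{1-\alpha/2}\sqrt{\widehat v/T}$ has coverage $1-\alpha+o(1)$, both uniformly over $\mathcal P_T$.*
3. *If $s<s_*$, no uniformly valid interval has length uniformly $O_P(T^{-1/2})$.*

The intervals in part 2 use all $T$ dates for evaluation and need no estimate of the covariance matrix.

### 2.8 Comparison with out-of-sample forecasts

A forecast is any map $\widehat{\boldsymbol\mu}$ from feature panels to $\mathbb R^N$ that is constructed from the sample. Its error is $\mathcal E=\mathbb E[\,|\widehat{\boldsymbol\mu}(\mathbf Z_{T+1})-\boldsymbol\mu_{T+1}|_2^2\mid\text{sample}]$. BC's Assumption 3 requires $\mathcal E=o_P(T^{-1/2})$ uniformly.

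**Proposition 3.** *For every forecast and all sufficiently large $T$,*
$$\sup_{P\in\mathcal P_T}P\Big(\mathcal E\ge c\,\big\{T^{-2s}+(nT)^{-2s/(2s+1)}\big\}\Big)\ge\frac18.$$
*The same holds in the subclass of Proposition 2.*

This gives the third row of Table 1. As an illustration, take the LS rule, bounded $\Lambda$ and $\beta=2$. BC's neural-network result covers one feature, and no learner satisfies their rate condition with more than seven. Corollary 1 covers eleven features when $N\asymp T$ and nineteen when $N\asymp T^2$.

## 3 Conclusion

Common features limit how well returns can be forecast, but they do not prevent precise inference on the value of the signal. Assets substitute for smoothness to the extent that their innovations can be diversified. The substitution stalls between $T^{1/4}$ and $\sqrt T$ effective assets. Beyond $\sqrt T$, one debiased in-sample regression attains the optimal long-short threshold.

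Our results are asymptotic. They identify exponents rather than logarithmic factors, and they take $\beta$ and $\Lambda$ as known. We have not settled the boundary $s=s_*$, or the exact exponent under a constant covariance in all regimes.

## References

Aronow, P. M. and P. Lopatto (2026): "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170.

Barendse, S. and M. Cheng (2026): "Sharpe ratio inference after machine learning," arXiv:2611.29747.

Bickel, P. J. and Y. Ritov (1988): "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, 50, 381–393.

Birgé, L. and P. Massart (1995): "Estimation of integral functionals of a density," *Annals of Statistics*, 23, 11–29.

Boucheron, S., G. Lugosi and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Chen, Z., B. Kelly and S. Malamud (2025): "Limits to (machine) learning," arXiv:2512.12735.

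Da, R., S. Nagel and D. Xiu (2024): "The statistical limit of arbitrage," NBER Working Paper 33070.

Dunagan, J. and S. Vempala (2004): "Optimal outlier removal in high-dimensional spaces," *Journal of Computer and System Sciences*, 68, 335–373.

Gu, S., B. Kelly and D. Xiu (2020): "Empirical asset pricing via machine learning," *Review of Financial Studies*, 33, 2223–2273.

Koltchinskii, V. and M. Li (2023): "Functional estimation in high-dimensional and infinite-dimensional models," arXiv:2310.16129.

Kong, W. and G. Valiant (2018): "Estimating learnability in the sublinear data regime," *Advances in Neural Information Processing Systems*, 31.

Lai, T. L. and C. Z. Wei (1982): "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, 10, 154–166.

Newey, W. K. and J. M. Robins (2018): "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

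Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008): "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2, 335–421.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Wang, L., L. D. Brown, T. T. Cai and M. Levine (2008): "Effect of mean on variance function estimation in nonparametric regression," *Annals of Statistics*, 36, 646–664.

Wu, Y. and P. Yang (2016): "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Transactions on Information Theory*, 62, 3702–3720.

---

# Supplementary Appendix

## S1 Technical details

### S1.1 Blocks and fold-wise fits

We group the $NT$ pairs $(i,t)$ into blocks in which no date has much leverage. The construction uses only the features. Its trimming step follows the outlier removal of Dunagan and Vempala (2004).

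For a set of pairs whose features lie in a given cube, let $\mathbf b_{it}$ be the cube's local basis at $Z_{it}$. Define $\mathbf G=T^{-2}\mathbf I+N^{-1}\sum\mathbf b_{it}\mathbf b_{it}'$, with the sum taken over the set. Put $M=2\lceil LND\log(1+DT^3)\rceil$.

Start with all pairs in a pool. While the pool contains $U\ge M$ pairs, repeat the following steps, resolving choices by a fixed ordering.

1. Partition $[0,1]^p$ into $\lfloor(U/M)^{1/p}\rfloor^p$ congruent cubes. Some cube contains at least $M$ pairs from the pool. Select $M$ of them.
2. While a selected pair has $\mathbf b_{it}'\mathbf G^{-1}\mathbf b_{it}>1/L$, return that pair to the pool and recompute $\mathbf G$.
3. The pairs that are still selected form a block and leave the pool.

For a block and a fold $a$, define $\mathbf G_a$ like $\mathbf G$, using only dates in fold $a$. The fit of fold $a$ at a pair $(i,t)$ in the block is
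$$X_{it}^{(a)}=\mathbf b_{it}'\mathbf G_a^{-1}\frac1N\sum_{(j,u)\in\text{block},\ u\in\text{fold }a}\mathbf b_{ju}R_{ju}.$$
At pairs left in the pool, all fits are zero. We call the folds *balanced* if $\mathbf G_a\succeq\mathbf G/(2k)$ for all blocks and folds. If they are not, we set $\widehat{\boldsymbol\theta}^{\rm HO}=\mathbf 0$.

### S1.2 Properties of the score

We call $F:\mathbb R^N\to\mathbb R$ *regular* if, for each $r\ge0$, there is a constant $C_r$ such that
$$|\nabla^rF(\mathbf m)[\mathbf v_1,\dots,\mathbf v_r]|\le C_r(1+|\mathbf m|_\infty)^{C_r}\prod_j|\mathbf v_j|_{q_j}\quad\text{whenever }\sum_jq_j^{-1}\le1.$$
By Lemma S1, the components of $\mathbf f$ and $\boldsymbol\psi(\cdot,\mathbf r)$ are regular for bounded $|\mathbf r|_\infty$. The lemma also gives $\|\mathbf J\|\le C/N$ and $\|\boldsymbol\omega(\boldsymbol\mu_t)\|^2\le C/N$.

Since $\nabla\varphi(\mathbf m)[\mathbf v]=\boldsymbol\omega'\mathbf v+\mathbf m'\mathbf J\mathbf v$, we have
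$$\boldsymbol\psi(\mathbf m,\mathbf r)=\mathbf f(\mathbf m)+\nabla\mathbf f(\mathbf m)[\mathbf r-\mathbf m]+\big(0,\{\boldsymbol\omega(\mathbf m)'(\mathbf r-\mathbf m)\}^2\big)'.\tag{S.1}$$
Moreover, $\boldsymbol\psi(\boldsymbol\mu_t,\mathbf R_t)-(x_t,x_t^2)'=(1,2\varphi(\boldsymbol\mu_t))'\,\boldsymbol\mu_t'\mathbf J\boldsymbol\varepsilon_t$. This is a martingale difference with second moment at most $C\Lambda/N=C/n$. Hence $\boldsymbol\theta^*=T^{-1}\sum_t\boldsymbol\psi(\boldsymbol\mu_t,\mathbf R_t)$ satisfies
$$\mathbb E\|\boldsymbol\theta^*-\widetilde{\boldsymbol\theta}\|\le C(nT)^{-1/2}.\tag{S.2}$$

## S2 Proofs

### S2.1 Proposition 1

Write $\bar R_t=m_t+e_t$, where $m_t=\mathbf 1'\boldsymbol\mu_t/N$. Then $x_t=m_t\bar R_t$ and $\mathbb Ee_t^2\le1/n$. By boundedness,
$$\bar R_t^2-x_t=m_te_t+e_t^2,\qquad \bar R_t^4-x_t^2=2m_t^3e_t+O(e_t^2).$$
The terms linear in $e_t$ are independent and centered, with variance at most $C/n$. Averaging over dates gives the result. ∎

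### S2.2 Theorem 1

We prove the filtration version, which contains the IID case. Put $\rho=K^{-2s}+K\log(nT)/(nT)$ and $\mathbf V_t=\mathbf I/n+N^{-1}\sum_{u\le t}\mathbf B_u'\mathbf B_u$. For a sequence $\boldsymbol\xi_t$, write $\mathbf S(\boldsymbol\xi)=N^{-1}\sum_t\mathbf B_t'\boldsymbol\xi_t$.

*Step 1 (In-sample fit).* Taylor expansion of $\mu_0$ on each cube gives a nonrandom $\boldsymbol\gamma$ with $\|\boldsymbol\gamma\|^2\le CK$, such that $\mathbf a_t=\boldsymbol\mu_t-\mathbf B_t\boldsymbol\gamma$ satisfies $|\mathbf a_t|_\infty\le CK^{-s}$. The normal equations give
$$\mathbf V_T(\widehat{\boldsymbol\gamma}-\boldsymbol\gamma)=\mathbf S(\boldsymbol\varepsilon)+\mathbf S(\mathbf a)-\boldsymbol\gamma/n.$$
In the norm $\|\cdot\|_{\mathbf V_T^{-1}}$, the squares of the last two terms are at most $\sum_t|\mathbf a_t|_2^2$ and $\|\boldsymbol\gamma\|^2/n$. Lemma S2 bounds the first term. Thus
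$$\frac1T\mathbb E\|\widehat{\boldsymbol\gamma}-\boldsymbol\gamma\|_{\mathbf V_T}^2\le C\rho,\qquad \frac1T\sum_t\mathbb E|\mathbf B_t\widehat{\boldsymbol\gamma}-\boldsymbol\mu_t|_2^2\le C\rho.\tag{S.3}$$
Clipping does not increase the second error. A clipped coordinate was at distance more than one from the signal, so
$$|\widehat{\mathbf m}_t-\mathbf B_t\widehat{\boldsymbol\gamma}|_1\le|\mathbf B_t\widehat{\boldsymbol\gamma}-\boldsymbol\mu_t|_2^2.\tag{S.4}$$

*Step 2 (Expansion).* At both $\mathbf m=\widehat{\mathbf m}_t$ and $\mathbf m=\boldsymbol\mu_t$, the last term in (S.1) is at most $2\{\boldsymbol\omega(\boldsymbol\mu_t)'\boldsymbol\varepsilon_t\}^2+C|\widehat{\mathbf m}_t-\boldsymbol\mu_t|_2^2$. Its average expectation is at most $C(1/n+\rho)$.

Fix a component $f$ of $\mathbf f$. Between these two points, the rest of (S.1) changes by
$$\nabla^2f(\boldsymbol\mu_t)[\boldsymbol\varepsilon_t,\widehat{\mathbf m}_t-\boldsymbol\mu_t]+O(|\widehat{\mathbf m}_t-\boldsymbol\mu_t|_2^2).$$
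Define $\boldsymbol\xi_t$ by $\nabla^2f(\boldsymbol\mu_t)[\boldsymbol\varepsilon_t,\mathbf v]=\boldsymbol\xi_t'\mathbf v/N$. Regularity with exponents $(2,2)$ shows that $\boldsymbol\xi_t$ is a predictable matrix of bounded norm times $\boldsymbol\varepsilon_t$. It is therefore a martingale difference with conditional covariance at most $C\Lambda\mathbf I$. Regularity with exponents $(\infty,1)$ gives $|\boldsymbol\xi_t|_\infty\le C$.

*Step 3 (Look-ahead term).* We decompose
$$\frac1{NT}\sum_t\boldsymbol\xi_t'(\widehat{\mathbf m}_t-\boldsymbol\mu_t)=\frac1{NT}\sum_t\boldsymbol\xi_t'(\widehat{\mathbf m}_t-\mathbf B_t\widehat{\boldsymbol\gamma})+\frac1T\mathbf S(\boldsymbol\xi)'(\widehat{\boldsymbol\gamma}-\boldsymbol\gamma)-\frac1{NT}\sum_t\boldsymbol\xi_t'\mathbf a_t.$$
The first term has expected absolute value at most $C\rho$, by (S.3) and (S.4). So does the second, by the Cauchy–Schwarz inequality, Lemma S2 and (S.3). The third is a martingale average with variance at most $C/(nT)$. Adding (S.2) completes the proof. ∎

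### S2.3 Theorem 2

By Lemma S3, unbalanced folds contribute $O(1/T)$ to the risk, and $1/T\le\varrho_2^2$. We condition on the features and on balanced folds, so that the returns are independent over dates. We treat one component $\psi$ of the score at a time.

Put $F_t(\mathbf m)=\mathbb E\psi(\mathbf m,\mathbf R_t)$, which is regular. Write $\mathbf X_t=(\mathbf X_t^0,\dots,\mathbf X_t^Q)$, $\mathbf e_t^j=\mathbb E\mathbf X_t^j-\boldsymbol\mu_t$ and $\Delta_t=\sum_j|\mathbf X_t^j-\boldsymbol\mu_t|_2$. By Lemma S3, all fits lie in a box of radius $C\sqrt{\log T}$, and
$$\frac1T\sum_t\mathbb E\Delta_t^2\lesssim\varrho_2^2+\frac1L.\tag{S.5}$$

*Step 1 (Derivatives).* Let $F$ be regular. On the box, the first and second derivatives of $\Psi(F;\cdot)$ are $\lesssim1$ with respect to the norm $\sum_j|\mathbf v^j|_2$. To see this, measure the directions of differentiation in $|\cdot|_2$ and every factor $\mathbf x^j-\mathbf x^0$ in $|\cdot|_\infty$.

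At $(\mathbf m,\dots,\mathbf m)$, the value of $\Psi(F;\cdot)$ is $F(\mathbf m)$, and its derivative is $Q^{-1}\sum_{j\ge1}\nabla F(\mathbf m)[\mathbf v^j]$. By (S.1), $\nabla F_t(\boldsymbol\mu_t)[\mathbf v]$ is zero for the first component and $2\boldsymbol\omega'\boldsymbol\Sigma_t\mathbf J\mathbf v$ for the second. Together with regularity, this gives
$$|\nabla F_t(\boldsymbol\mu_t)[\mathbf v]|\le C\min(|\mathbf v|_1,\ |\mathbf v|_2/n).\tag{S.6}$$

*Step 2 (Evaluation noise).* Let $\Phi=T^{-1}\sum_t\{\Psi(F_t;\mathbf X_t)-F_t(\boldsymbol\mu_t)\}$ and $\widetilde F_t=\psi(\cdot,\mathbf R_t)-F_t$. Since $\Psi$ is linear in $F$,
$$\widehat\theta^{\rm HO}-\theta^*=\Phi+\frac1T\sum_t\{\Psi(\widetilde F_t;\mathbf X_t)-\widetilde F_t(\boldsymbol\mu_t)\}.$$
Given the returns outside a fold, the summands in that fold are independent and centered. By Step 1, each is $\lesssim\Delta_t$ in absolute value. There are $k$ folds, so by (S.5) the last average has second moment $\lesssim(\varrho_2^2+1/L)/T$.

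*Step 3 (Bias).* Fix $t$, and let $\mathbf y=\boldsymbol\mu_t-\mathbf X_t^0$ and $\bar{\mathbf e}=Q^{-1}\sum_{j\ge1}\mathbf e_t^j$. The fits are independent and the derivatives are multilinear. Taking the expectation of $\Psi(F_t;\mathbf X_t)$ given $\mathbf X_t^0$ therefore replaces each $\mathbf X_t^j-\mathbf X_t^0$ by $\mathbf y+\mathbf e_t^j$. We expand and collect terms by the number of factors $\mathbf e_t^j$. The terms with no such factor, and those with exactly one, sum respectively to
$$\sum_{r=0}^Q\frac{\nabla^rF_t(\mathbf X_t^0)[\mathbf y,\dots,\mathbf y]}{r!}\qquad\text{and}\qquad\sum_{r=1}^Q\frac{\nabla^rF_t(\mathbf X_t^0)[\mathbf y,\dots,\mathbf y,\bar{\mathbf e}]}{(r-1)!}.$$
These are Taylor polynomials for $F_t(\boldsymbol\mu_t)$ and $\nabla F_t(\boldsymbol\mu_t)[\bar{\mathbf e}]$. By regularity, both remainders are $\lesssim|\mathbf y|_Q^Q$. The terms with two or more factors are $\lesssim\sum_j|\mathbf e_t^j|_2^2$.

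Lemma S3(b) gives $\mathbb E|\mathbf y|_Q^Q\lesssim|\mathbf e_t^0|_2^2+L^{-Q/2}$, and $L^{-Q/2}\le1/T$. Averaging over $t$, and using (S.6) and Lemma S3(c), we obtain
$$|\mathbb E\Phi|\lesssim\varrho_2^2+\min(\varrho_1,\varrho_2/n).$$

*Step 4 (Training noise).* Let $\Phi^{(u)}$ be $\Phi$ with $\mathbf R_u$ replaced by an independent copy. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states that $\operatorname{Var}\Phi\le\frac12\sum_u\mathbb E(\Phi^{(u)}-\Phi)^2$.

Write the stacked fit of fold $a$ as $\mathbf W_a\mathbf R$, and the gradient of $\Phi$ with respect to this fit as $\mathbf h^a/(NT)$. By Step 1 and (S.6), its date-$t$ part satisfies $|\mathbf h_t^a|_2\le C/n+C(\log T)^C\Delta_t$.

If $u$ lies in fold $a$, the replacement changes only the fit of that fold. By Lemma S3(a), the change $\mathbf v$ satisfies $\sum_t|\mathbf v_t|_2^2\le C/L$. Both fits lie in the box, so Taylor's theorem gives
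$$|\Phi^{(u)}-\Phi|\le\frac2T\,|(\mathbf W_a'\mathbf h^a)_u|_2+\frac{C(\log T)^C}{LT}.$$
Since $\|\mathbf W_a\|\le C$, we have $\sum_u|(\mathbf W_a'\mathbf h^a)_u|_2^2\le C\sum_t|\mathbf h_t^a|_2^2$. Hence
$$\operatorname{Var}\Phi\le\frac C{n^2T}+C(\log T)^C\,\frac{\varrho_2^2+1/L}T.$$
Finally, $\varrho_2/\sqrt T\le\varrho_2^2$. Steps 2–4 and (S.2) give the theorem. ∎

### S2.4 Theorem 3

*Step 1 (Upper bound).* We have $\mathbb E\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0\|\le CT^{-1/2}$. For small $\ell$, Theorem 2 gives an exponent arbitrarily close to $\min(1/2,2s,s+\zeta)$. This equals $\kappa$ when $\zeta\le2s$. When $\zeta\ge2s$, use Proposition 1 for MT. For LS, use Theorem 1 with $K\asymp(nT)^{1/(2s+1)}$, noting that $\zeta\ge2s(1+\zeta)/(2s+1)$ in this range.

*Step 2 (A family of markets).* Let $\boldsymbol\iota=\mathbf 1$ for MT. For LS, let $\boldsymbol\iota$ be any vector of signs that sum to zero. In both cases,
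$$\boldsymbol\omega(x\boldsymbol\iota)=\chi(x)\boldsymbol\iota/N,\tag{S.7}$$
where $\chi$ is smooth and odd, has $\chi'>0$, and does not depend on $N$. For MT, $\chi(x)=x$. For LS, $\chi(x)=20y$, where $y$ solves $\operatorname{logit}(\frac1{10}+y)-\operatorname{logit}(\frac1{10}-y)=2x/\tau$.

Divide the assets into $H$ fixed groups of size at most $2N/H$. For MT, $H=1$. For LS, $H\le\max(1,n/2)$, and the signs within each group sum to zero. Let $\boldsymbol\iota^h$ equal $\boldsymbol\iota$ on group $h$ and zero elsewhere. Let $K\to\infty$ be a number of states. For small constants $a_0,b,c_0\le1/4$ and $\eta\le1/2$, set
$$a=a_0\sqrt{H/n},\qquad\delta=\min\{c_0(KH)^{-s},\ a/4\}.$$

Fix four separated cubes in $[0,1]^p$, labeled $(B,\pm)$ with $B\in\{0,b\}$. In each, place $KH$ cells labeled $(j,h)$, with sides and mutual distances of order $(KH)^{-1/p}$. For any $\sigma_{jh}\in\{-1,0,1\}$, there is a function $\mu_0$ that equals $\pm(B+\delta\sigma_{jh})$ on cell $(B,\pm,j,h)$. It is $b$ times a fixed smooth function, plus disjointly supported smooth bumps that are flat on the cells. Its Hölder norm is at most $C\{b+\delta(KH)^s\}$, which is at most one for small $b$ and $c_0$.

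Given weights $w_j\in[1,2]$ and a constant $\gamma\in\{0,1/8\}$, generate a date as follows. Draw a state $j$ with probability proportional to $w_j$. Independently, draw $B=b$ with probability $\eta$ and $B=0$ otherwise. Asset $i$ in group $h$ receives features that are uniform on cell $(B,\iota_i,j,h)$. The returns are
$$\mathbf R=B\boldsymbol\iota+a\sum_hY_h\boldsymbol\iota^h+a_0\boldsymbol\varsigma.$$
Given the features, the coordinates of $\boldsymbol\varsigma$ and the $Y_h$ are mutually independent. The former are uniform signs, and $Y_h\in\{-1,0,1\}$ satisfies
$$P(Y_h=\pm1)=\tfrac12\big(\tfrac12+\gamma\sigma_{jh}\pm\delta\sigma_{jh}/a\big).\tag{S.8}$$
The conditional mean is given by $\mu_0$, and $\|\boldsymbol\Sigma_t\|\le2a^2N/H+a_0^2\le3a_0^2\Lambda$. Thus Assumption 1 holds.

Put $A=b\chi(b)$. When $B=0$, we have $x_t=O(\delta)$. When $B=b$, the conditional mean of $x_t$ is $A+O(\delta)$. Hence $\theta_{0,1}\to\eta A$ and $\operatorname{Var}x_t\ge\eta(1-\eta)A^2-o(1)$. On $\{B=0\}$, the centered variable $\nabla g(\boldsymbol\theta_0)'\{(x_t,x_t^2)'-\boldsymbol\theta_0\}$ equals $-\theta_{0,1}\theta_{0,2}/\{2(\operatorname{Var}x_t)^{3/2}\}+o(1)$, which is bounded away from zero. Thus Assumption 2 holds for small $\underline v$ and large $T$.

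*Step 3 (The value of a hidden signal).* Let $\boldsymbol\vartheta(\boldsymbol\sigma)$ be the mean of $(x_t,x_t^2)'$ in a state whose signs are $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_H)$. Define
$$\boldsymbol\Gamma=2^{-H}\sum_{\boldsymbol\sigma\in\{\pm1\}^H}\boldsymbol\vartheta(\boldsymbol\sigma)-\boldsymbol\vartheta(\mathbf 0).$$
We have $\vartheta_1(\mathbf 0)=\eta A$ and $\eta A^2\le\vartheta_2(\mathbf 0)\le C\eta$. Differentiating $g$ shows that, up to a positive factor bounded above and away from zero, $\nabla g(\boldsymbol\vartheta(\mathbf 0))'\boldsymbol\Gamma$ equals
$$\Xi=2\Gamma_1/\vartheta_1(\mathbf 0)-\Gamma_2/\vartheta_2(\mathbf 0).$$
In each of two designs, we find $\rho\to0$ with $\|\boldsymbol\Gamma\|\le C\rho$ and $|\Xi|\ge c\rho$.

*Design A.* Let $\gamma=0$. When $B=0$, the signal is $\delta\sum_h\sigma_h\boldsymbol\iota^h$, and (S.7) applies to it. The first moment of $x_t$ is $\delta\chi(\delta)$, and the second is at most $(\delta^2+3a_0^2)\chi(\delta)^2$. Both moments vanish at $\boldsymbol\sigma=\mathbf 0$.

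When $B=b$, the moments are $\varphi$ and $\varphi^2+\boldsymbol\omega'\boldsymbol\Sigma\boldsymbol\omega$, evaluated at $b\boldsymbol\iota+\delta\sum_h\sigma_h\boldsymbol\iota^h$. The covariance differs from its value at $\boldsymbol\sigma=\mathbf 0$ by $-\delta^2\sum_h\boldsymbol\iota^h\boldsymbol\iota^{h\prime}$, which contributes $O(\delta^2)$. With the covariance held at that value, both moments are regular functions of the signal, because $\boldsymbol\omega'\boldsymbol\Sigma\boldsymbol\omega=\mathbb E(\boldsymbol\omega'\boldsymbol\varepsilon)^2$. Their linear terms vanish on averaging over $\boldsymbol\sigma$. The average change is therefore $O(\delta^2)$, with a constant that does not depend on $\eta$ or $a_0$.

It follows that $\|\boldsymbol\Gamma\|\le C\delta^2$ and
$$\frac\Xi{\delta^2}\ge\frac{\chi'(0)}{\eta A}\Big(1-\frac{3a_0^2\chi'(0)}A\Big)-C-o(1).$$
Choose $a_0$ and then $\eta$ so small that the right side exceeds one. We may then take $\rho=\delta^2$. For LS, choose $H=\max\{1,\lfloor(nK^{-2s})^{1/(2s+1)}/2\rfloor\}$. This gives
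$$\rho\asymp\begin{cases}\min(K^{-2s},\,n^{-1}),&\text{MT},\\ \min\{K^{-2s},\,(nK)^{-2s/(2s+1)}\},&\text{LS}.\end{cases}\tag{S.9}$$

*Design B.* Suppose that $\zeta<s$ and $K\ge T$. Let $H=1$ and $\gamma=1/8$, so that $\delta=c_0K^{-s}=o(a^2)$ for large $T$. By (S.7), the two moments given $B$ are
$$(B+\delta\sigma)\chi(B+\delta\sigma),\qquad \chi(B+\delta\sigma)^2\{B^2+2B\delta\sigma+a^2(\tfrac12+\gamma\sigma)+a_0^2/N\}.$$
Hence $\Gamma_1=O(\delta^2)$ and $\Gamma_2=2\eta\gamma\chi(b)\chi'(b)a^2\delta+O(\delta^2)$. We may take
$$\rho=a^2\delta\asymp K^{-s}/n.\tag{S.10}$$

*Step 4 (Two indistinguishable priors).* We use Poissonization and moment matching, as in Wu and Yang (2016), but leave the first moment unmatched. Fix $\epsilon'\in(0,1)$ and an integer $r_0>1/\epsilon'$, and let $K=\lceil T^{1+\epsilon'}\rceil$.

Vandermonde matrices are invertible. There is thus a signed measure on $r_0+1$ points of $[1,2]$ that annihilates $1,w^2,\dots,w^{r_0}$ but not $w$. Normalizing its positive and negative parts gives probability laws $\nu_0$ and $\nu_1$. They have different means $\bar w_0\ne\bar w_1$ and equal moments of orders $2,\dots,r_0$.

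Under prior $k\in\{0,1\}$, the states are independent. With probability $1/2$, a state has $w_j\sim\nu_k$ and, independently, $\boldsymbol\sigma_j$ uniform on $\{\pm1\}^H$. Otherwise it has $w_j\sim\nu_{1-k}$ and $\boldsymbol\sigma_j=\mathbf 0$.

Suppose first that the states are visited independent $\operatorname{Poisson}(\lambda w_j)$ numbers of times, where $\lambda=2T/K$. Let $p_k(l)=\int e^{-\lambda w}(\lambda w)^l/l!\,d\nu_k(w)$. Let $\mathbb A_l$ be the law of $l$ dates in a state with uniform random signs, and let $\mathbb A_l^0$ be their law when $\boldsymbol\sigma_j=\mathbf 0$. On the event of $l$ visits, the laws of the state's data under the two priors differ by
$$\tfrac12\{p_1(l)-p_0(l)\}(\mathbb A_l-\mathbb A_l^0).$$
The probabilities (S.8) are affine in the independent signs. Therefore $\mathbb A_1=\mathbb A_1^0$, so a single visit reveals nothing. Expanding $e^{-\lambda w}$ and using the matched moments, the total variation distance for one state is at most
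$$\sum_{l\ge2}|p_1(l)-p_0(l)|\le\sum_{r>r_0}\frac{(4\lambda)^r}{r!}\le CT^{-\epsilon'(r_0+1)}.$$
The sum over the $K$ independent states is $o(1)$.

The total number of visits is Poisson with mean at least $2T$, so it exceeds $T$ with probability tending to one. On that event, shuffling the dates and keeping the first $T$ gives an IID sample from the market. The two prior mixtures of the actual sample are thus at total variation distance $o(1)$.

*Step 5 (Separation).* We have $\boldsymbol\theta_0=\sum_jw_j\boldsymbol\vartheta(\boldsymbol\sigma_j)/\sum_jw_j$. Under prior $k$, Chebyshev's inequality gives
$$\boldsymbol\theta_0=\boldsymbol\vartheta(\mathbf 0)+\frac{\bar w_k}{\bar w_0+\bar w_1}\boldsymbol\Gamma+O_P(K^{-1/2}).$$
Suppose that $\kappa<1/2$. Use Design B if $\zeta<s$ and Design A otherwise. By (S.9) and (S.10), $\rho\asymp T^{-\kappa'}$, where $\kappa'\to\kappa$ as $\epsilon'\to0$. Choose $\epsilon'$ so that $\kappa'<\min(\kappa+\epsilon,1/2)$. By Step 3, there are numbers $S_0$ and $S_1$ with $|S_1-S_0|\ge c\rho$, such that $\mathrm{SR}_0=S_k+o_P(\rho)$ under prior $k$.

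By Step 4, under one of the priors any estimator has error at least $c\rho/3$ with probability at least $1/2-o(1)$. This proves the risk bound. A valid interval meets the $c\rho/3$-neighborhood of $S_k$ with probability at least $1-\alpha-o(1)$ under prior $k$, and hence under both priors. It meets both neighborhoods with probability at least $1-2\alpha-o(1)$. This proves the length bound.

*Step 6 (The case $\kappa=1/2$).* Set all signs to zero, and compare $\eta$ with $\eta+cT^{-1/2}$. The Kullback–Leibler divergence between the samples is $O(c^2)$. The vector $\boldsymbol\theta_0$ is proportional to $\eta$, and so is $\theta_{0,1}^2/\theta_{0,2}=\mathrm{SR}_0^2/(1+\mathrm{SR}_0^2)$. The two Sharpe ratios therefore differ by order $T^{-1/2}$. For small $c$, Pinsker's inequality gives a risk bound of that order. ∎

### S2.5 Proposition 2

Use Design A with $K=\lceil T^{2+\epsilon'}\rceil$ and all $w_j=1$. Under one prior, every $\boldsymbol\sigma_j$ is zero. Under the other, all signs are independent and uniform. The conditional covariance is $v\sum_h\boldsymbol\iota^h\boldsymbol\iota^{h\prime}+a_0^2\mathbf I$, with $v=a^2/2$ or $v=a^2/2-\delta^2$, respectively. It does not depend on the features.

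Some state is visited twice with probability at most $T^2/K\to0$. Outside that event the two mixtures coincide, because $\mathbb A_1=\mathbb A_1^0$. The target moments are $\boldsymbol\vartheta(\mathbf 0)$ and $\boldsymbol\vartheta(\mathbf 0)+\boldsymbol\Gamma+O_P(K^{-1/2})$. Steps 5 and 6 above now apply, with $\rho$ given by (S.9). ∎

### S2.6 Corollary 1

Solving $\kappa_0<1/2$ gives $s<s_*$, so part 3 follows from Theorem 3. Now let $s>s_*$.

- If $\zeta=0$, then $\varrho_1$ and $\varrho_2^2$ are polynomially smaller than $T^{-1/2}$ for small $\ell$.
- If $0<\zeta<1/2$, the same holds for $\varrho_2/n$ and $\varrho_2^2$.
- If $\zeta>1/2$, the relevant bound in Proposition 1 or Theorem 1 is $o(T^{-1/2})$.

This proves part 1. It also gives $\mathbb E\|\widehat{\boldsymbol\theta}-\widetilde{\boldsymbol\theta}\|=o(T^{-1/2})$ uniformly when $\zeta>0$.

By (S.3), $T^{-1}\sum_t\mathbb E|\widehat{\mathbf m}_t-\boldsymbol\mu_t|_2^2\to0$. Also, $\mathbb E|\varphi(\boldsymbol\mu_t)-x_t|\le Cn^{-1/2}$. Hence $T^{-1}\sum_t\mathbb E|\varphi(\widehat{\mathbf m}_t)-x_t|\to0$ when $\zeta>0$. For MT, the same holds for $\varphi(\mathbf R_t)=\bar R_t^2$, by Section S2.1. All these variables are bounded, so $\widehat v$ is uniformly consistent for the second variance in Assumption 2. Part 2 follows from a Taylor expansion of $g$ and the Berry–Esseen theorem for bounded IID variables. ∎

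### S2.7 Proposition 3

We use Assouad's argument. Take the markets in Section S2.4 with $H=1$, $\gamma=0$, $w_j=1$, independent uniform signs $\sigma_j$, and $\delta=cK^{-s}$. In state $j$, the two candidate signals are at distance $2\delta$ in conditional root mean square. Estimate $\sigma_j$ by the candidate closer to $\widehat{\boldsymbol\mu}$. Then $\mathcal E$ is at least $\delta^2$ times the fraction of wrong signs.

If $n\ge T^{2s}$, take $K=2T$ and replace $aY_1$ by its mean $\delta\sigma_j$. The assumptions continue to hold. At least half of the states are never visited, so the expected fraction of wrong signs is at least $1/4$.

If $n<T^{2s}$, take $K=\lceil(nT)^{1/(2s+1)}\rceil$. Then $K^{2s}\ge n$, so $\delta\le a/4$ for small $c$. Two markets that differ in one sign have samples at Kullback–Leibler divergence at most $C(T/K)\delta^2/a^2$, which is at most $1/2$ for small $c$. By Pinsker's inequality, the expected fraction is again at least $1/4$.

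In both cases, the fraction is at least $1/8$ with probability at least $1/8$, and $\delta^2$ has the stated order. The covariances are constant, with eigenvalues at least $a_0^2$. ∎

## S3 Intermediate lemmas

The first lemma extends BC's second-derivative bound to all orders.

**Lemma S1 (Derivatives of the portfolio rules).** *For both rules, all $\mathbf m\in\mathbb R^N$, $r\ge1$ and $\sum_{j=0}^rq_j^{-1}\le1$,*
$$|\mathbf v_0'\nabla^r\boldsymbol\omega(\mathbf m)[\mathbf v_1,\dots,\mathbf v_r]|\le C_r\prod_{j=0}^r|\mathbf v_j|_{q_j},\qquad|\mathbf v_0'\boldsymbol\omega(\mathbf m)|\le C|\mathbf v_0|_1|\mathbf m|_\infty.$$
*Moreover, $\boldsymbol\omega(\cdot)'\mathbf r$ and the components of $\mathbf f$ and $\boldsymbol\psi(\cdot,\mathbf r)$ are regular, uniformly for bounded $|\mathbf r|_\infty$. Products of regular functions are regular.*

*Proof.* The norms $|\cdot|_q$ increase with $q$, so we may assume that $\sum_jq_j^{-1}=1$. The first bound is immediate for MT.

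For LS, it suffices to treat $\boldsymbol\pi/N$. Put $d_i=\pi_i(1-\pi_i)$, $\bar d=N^{-1}\sum_id_i$ and $\langle\mathbf v\rangle=\sum_id_iv_i/\sum_id_i$. Products of vectors are taken coordinatewise. The threshold $c(\mathbf m)$ is smooth by the implicit function theorem, and
$$\nabla\pi_i[\mathbf v]=\frac{d_i(v_i-\langle\mathbf v\rangle)}\tau,\qquad\nabla d_i[\mathbf v]=d_iu_i,\qquad u_i=\frac{(1-2\pi_i)(v_i-\langle\mathbf v\rangle)}\tau.$$
Thus $\mathbf v_0'\nabla\boldsymbol\pi[\mathbf v_1]/N=\bar d\,(\langle\mathbf v_0\mathbf v_1\rangle-\langle\mathbf v_0\rangle\langle\mathbf v_1\rangle)/\tau$. For any smooth vector function $\mathbf y$ of $\mathbf m$, we also have
$$\nabla\bar d[\mathbf v]=\bar d\langle\mathbf u\rangle,\qquad\nabla\langle\mathbf y\rangle[\mathbf v]=\langle\nabla\mathbf y[\mathbf v]\rangle+\langle\mathbf y\mathbf u\rangle-\langle\mathbf y\rangle\langle\mathbf u\rangle.$$
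By induction, the derivative of order $r$ is a fixed finite linear combination of terms
$$\bar d\prod_A\Big\langle P_A(\boldsymbol\pi)\prod_{j\in A}\mathbf v_j\Big\rangle.$$
Here the $P_A$ are polynomials applied coordinatewise, and the sets $A$, some possibly empty, partition $\{0,\dots,r\}$. Hölder's inequality for the average $\langle\cdot\rangle$ bounds each term by
$$C\bar d\prod_j\langle|\mathbf v_j|^{q_j}\rangle^{1/q_j}=C\prod_j\Big(\frac1N\sum_id_i|v_{ji}|^{q_j}\Big)^{1/q_j}\le C\prod_j|\mathbf v_j|_{q_j},$$
with the usual reading when $q_j=\infty$. This proves the first bound. The second follows by integrating from $\boldsymbol\omega(\mathbf 0)=\mathbf 0$.

Every derivative of $\boldsymbol\omega'\mathbf r$, $\boldsymbol\omega'\mathbf m$ or $\mathbf m'\mathbf J(\mathbf r-\mathbf m)$ is a sum of the forms just bounded, with some arguments equal to $\mathbf r$, $\mathbf m$ or $\mathbf r-\mathbf m$. Measuring those arguments in $|\cdot|_\infty$ shows that the three functions are regular. Leibniz' rule gives closure under products, and hence the remaining claims. ∎

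The next lemma uses the log-determinant argument of Lai and Wei (1982).

**Lemma S2 (Self-normalized noise).** *In the setting of Section S2.2, let $\boldsymbol\xi_t$ be martingale differences with conditional covariance at most $C\Lambda\mathbf I$. Then $\mathbb E\|\mathbf S(\boldsymbol\xi)\|_{\mathbf V_T^{-1}}^2\le CK\log(nT)/n$.*

*Proof.* Let $\mathbf S_t$ be the partial sum up to $t$. The matrix $\mathbf V_t$ is $\mathcal F_{t-1}$-measurable and increasing in $t$. Therefore
$$\mathbb E\|\mathbf S_t\|_{\mathbf V_t^{-1}}^2\le\mathbb E\|\mathbf S_{t-1}\|_{\mathbf V_{t-1}^{-1}}^2+\frac Cn\,\mathbb E\operatorname{tr}\{\mathbf V_t^{-1}(\mathbf V_t-\mathbf V_{t-1})\}.$$
Since $1-x\le-\log x$, the trace is at most $\log\det\mathbf V_t-\log\det\mathbf V_{t-1}$. The sum telescopes to $\log\det(n\mathbf V_T)\le KD\log(1+DnT)$. ∎

**Lemma S3 (Fold-wise fits under an arbitrary design).** *Given the features, the folds are balanced with probability at least $1-CTe^{-cL}$. Given the features and balanced folds, write $\mathbf X^{(a)}=\mathbf W_a\mathbf R$ and $\mathbf e_t=\mathbb E\mathbf X_t^{(a)}-\boldsymbol\mu_t$. Then:*

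*(a) $\|\mathbf W_a\|\le C$, and the columns belonging to any one date form a matrix of squared norm at most $C/L$.*

*(b) $|\mathbf X_t^{(a)}|_\infty\le C\sqrt{\log T}$, and $\mathbb E|\mathbf X_t^{(a)}-\mathbb E\mathbf X_t^{(a)}|_r^r\le C_rL^{-r/2}$ for $r\ge2$.*

*(c) $T^{-1}\sum_t|\mathbf e_t|_1\lesssim\varrho_1$ and $T^{-1}\sum_t|\mathbf e_t|_2^2\lesssim\varrho_2^2$.*

*Proof.* *Step 1 (Block sizes).* Returning a pair to the pool multiplies $\det\mathbf G$ by $1-\mathbf b_{it}'\mathbf G^{-1}\mathbf b_{it}/N\le e^{-1/(LN)}$. The eigenvalues of $\mathbf G$ always lie between $T^{-2}$ and $T^{-2}+DT$. At most $LND\log(1+DT^3)\le M/2$ pairs are therefore returned. Every block has between $M/2$ and $M$ pairs, and there are at most $2NT/M\le T$ blocks.

When the $j$th block from the end is formed, the pool holds at least $jM/2$ pairs. Its cube thus has side at most $Cj^{-1/p}$. Let $h_{it}$ be the $\beta$th power of the side for the block of $(i,t)$. Let $h_{it}=1$ for the fewer than $M$ pairs left in the pool. For $r=1,2$,
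$$\frac1{NT}\sum_{i,t}h_{it}^r\le\frac{CM}{NT}\Big(1+\sum_{j\le2NT/M}j^{-rs}\Big)\lesssim(L/T)^{\min(rs,1)}.\tag{S.11}$$

*Step 2 (Balance).* Fix a block. Let $\mathbf A_t=N^{-1}\sum_i\mathbf G^{-1/2}\mathbf b_{it}\mathbf b_{it}'\mathbf G^{-1/2}$, with the sum taken over the block's pairs at date $t$. Then $\operatorname{tr}\mathbf A_t\le1/L$ and $T^{-2}\mathbf G^{-1}+\sum_t\mathbf A_t=\mathbf I$. Hence $\sum_t(\operatorname{tr}\mathbf A_t)^2\le D/L$.

By Hoeffding's inequality, each entry of $\sum_t(1\{t\in\text{fold }a\}-1/k)\mathbf A_t$ is at most $1/(2kD)$ in absolute value, except with probability $2e^{-cL}$. If all entries satisfy this bound, then $\mathbf G^{-1/2}\mathbf G_a\mathbf G^{-1/2}\succeq\mathbf I/k-\mathbf I/(2k)$. A union bound over entries, folds and blocks proves the first claim.

*Step 3 (Weights).* The matrix $\mathbf W_a$ is block diagonal. In a given block, let $\mathbf U$ have rows $N^{-1/2}\mathbf b_{it}'\mathbf G_a^{-1/2}$. The corresponding part of $\mathbf W_a$ is $\mathbf U\mathbf U_a'$, where $\mathbf U_a$ is $\mathbf U$ with the rows outside fold $a$ set to zero. We have $\|\mathbf U_a\|\le1$. By balance, $\|\mathbf U\|^2\le2k$, and each row of $\mathbf U$ has squared norm at most $2k/(LN)$. A date has at most $N$ rows, which proves (a).

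Each row of $\mathbf W_a$ has squared norm at most $2k/(LN)$ and at most $M$ nonzero entries. The sum of its absolute entries is therefore at most $C\sqrt{\log T}$, which proves the first part of (b).

For a given row, let $c_u$ be the sum of the absolute entries at date $u$. The Cauchy–Schwarz inequality gives $\sum_uc_u^2\le2k/L$. The centered fit is a sum over dates of independent centered terms bounded by $2c_u$. Hoeffding's inequality gives the second part of (b).

*Step 4 (Bias).* On a block, Taylor's theorem gives $\mu_0(Z_{it})=\mathbf b_{it}'\boldsymbol\gamma+O(h_{it})$ with $\|\boldsymbol\gamma\|\le C$. The fit of the polynomial part has error
$$T^{-2}|\mathbf b_{it}'\mathbf G_a^{-1}\boldsymbol\gamma|\le T^{-2}\|\mathbf b_{it}\|_{\mathbf G_a^{-1}}\|\boldsymbol\gamma\|_{\mathbf G_a^{-1}}\le C/T.$$
By Step 3, the remainder contributes at most $C\sqrt{\log T}\,h_{it}$. For pairs left in the pool, the bias is at most $1=h_{it}$. Part (c) now follows from (S.11). ∎
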